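# Subspace Recovery at Every Local Solution of Complex S-Estimators, for Non-Elliptical Signals in Spherical Noise With a Strictly Convex Generator

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The theory of high-breakdown $S$-estimators mostly concerns elliptical data and global optima. A sensor array delivers modulated signals plus noise, which are not elliptical, and algorithms deliver local solutions. This paper shows that subspace methods survive both departures. Let the noise be spherical with a strictly convex density generator, as compound-Gaussian noise is, and let the sources have any distribution not confined to a hyperplane. Then every nondegenerate solution of the population estimating equations, for every nonnegative weight function, has the noise subspace as the eigenspace of its smallest eigenvalue. Among strictly decreasing generators, strict convexity is also necessary. A finite-sample theorem covers a fixed number of sensors, generators with a positive second derivative, Lipschitz weights with a finite rejection point, and sources that put limited mass on any hyperplane. Every local solution whose determinant is at most a fixed multiple of its natural size estimates the subspace at the rate $\sqrt{1+\alpha^2}/(\alpha^2\sqrt n)$, uniformly over steering matrices with smallest singular value $\alpha$. This is the minimax rate of the Gaussian model. Remote outliers leave it unchanged, up to any fraction below one half for continuous sources and below one third for independent QPSK sources.

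**INDEX TERMS** Complex-valued S-estimator, direction-of-arrival estimation, local solution, MUSIC, non-elliptical data, outliers, signal subspace.

## I. INTRODUCTION

Many array processors are computed from a scatter matrix. The multiple signal classification (MUSIC) algorithm [2], for example, needs that matrix to be a multiple of the identity plus a positive term supported on the signal subspace. The covariance matrix has this form for any square-integrable sources in white noise, because covariances add. Robust scatter matrices do not add, and their use is normally justified by assuming that the whole snapshot is complex elliptically symmetric (CES) [5], [6], [7].

Fishbone and Mili [1] extended the high-breakdown $S$-estimators of Davies [3] and Lopuhaä [4] to CES data, and they showed by simulation that these estimators protect MUSIC against outliers. Two gaps separate their theorems from their simulations. The simulated snapshots consist of quadrature phase shift keying (QPSK) signals plus $K$-distributed noise, and such a sum is not CES. Moreover, the theorems describe the global optimum of a non-convex problem, whereas the computed estimate is a local solution. Outside the elliptical model even the population optimum can fail to be unique. Existing results for non-elliptical laws either assume uniqueness [9] or derive it from symmetry and concavity conditions on the entire density [8], which a noisy constellation generally violates.

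The closest results for additive models concern other estimators. Visuri, Oja, and Koivunen [10] proved the convergence of noise subspace estimates from sign and rank covariances in spherical noise. Todros and Hero [11] obtained the required structure for a covariance reweighted by a fixed Gaussian function, and they cautioned that $M$-estimators may lose consistency on non-elliptical snapshots. These matrices are explicit and are not affine equivariant. Couillet [12] analyzed monotone $M$-estimators in a spiked model with a growing number of sensors, and Lerman and Zhang [13] studied exact subspace recovery by Tyler's estimator. Both of those estimators have unique solutions when they exist, and both have low breakdown points. The Gaussian minimax rate for subspace estimation is classical [19].

This paper closes both gaps without establishing uniqueness. In noise with a strictly convex generator, the solutions may be numerous, but all of them identify the same, correct subspace. For smooth generators and a fixed number of sensors, the corresponding sample solutions with bounded determinant attain the Gaussian minimax rate at every signal strength, even in the presence of remote outliers. The proofs use two reflection arguments. The first goes back to Anderson [14] and to the uniqueness proofs in [3], [8]. The second is related to comparisons of the probability contents of rotated ellipses [15]. Here they are applied to the estimating equations themselves, so they constrain every stationary point.

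Section II gives the model. Section III describes the population solutions, and Section IV treats contaminated finite samples and computation. Section V proves that convexity is necessary. Two technical lemmas are proved in the Appendix.

Throughout, $X^{\mathsf H}$ and $|X|$ are the Hermitian transpose and the determinant, and $\|\cdot\|$ is the Euclidean or spectral norm. The integral of $f$ under a law $Q$ is $Q[f]$. Hyperplanes are complex affine hyperplanes. The positive constants $c$ and $C$ may change from line to line.

## II. ARRAY MODEL AND ESTIMATING EQUATIONS

### A. MODEL

A snapshot is
$$x=As+\nu\in\mathbb C^p, \tag{1}$$
where the steering matrix $A$ has full column rank $K<p$. Its law is denoted by $P$. Let $\Pi$ be the orthogonal projector onto the noise subspace $\operatorname{range}(A)^\perp$, and let $\alpha$ be the smallest singular value of $A$. Put
$$\tau=\sup\{\Pr(s\in\mathcal H):\ \mathcal H\subset\mathbb C^K\text{ is a hyperplane}\}.$$
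Thus $\tau=0$ if $s$ has a density, and $\tau=1/4$ for independent QPSK sources. No moments are assumed.

The signal $s$ is a function of a latent variable $\xi$. Three increasingly strong assumptions on the noise will be used.

(A0) Given $\xi$, the noise has a density $g_\xi(\|\nu\|^2)$, with $g_\xi$ strictly decreasing on $(0,\infty)$.

(A1) In addition, $g_\xi$ is strictly convex.

(A2) In addition, $g_\xi$ is twice continuously differentiable, with $g_\xi''>0$.

The main case is that of independent noise, where $g_\xi=g$. Compound-Gaussian generators are mixtures of decaying exponentials, so Gaussian, $t$-, and $K$-distributed noise all satisfy (A2). Dependence on $\xi$ also admits the usual CES model in which one texture multiplies both signal and noise.

### B. ESTIMATORS

For a location $\mu$ and a scatter matrix $\Sigma\succ0$, write $u=\Sigma^{-1/2}(x-\mu)$ and $d=\|u\|^2$. An $S$-estimate at a law $Q$ solves
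$$\min|\Sigma|\quad\text{subject to}\quad Q[\rho(d)]\le b, \tag{2}$$
where $0<b<1$. Points satisfying the constraint are called *feasible*. The finite-sample results use the following assumption.

(A3) $\rho(t)=\int_0^t w$, where $w\ge0$ is Lipschitz on $[0,\infty)$ with bounded support, and $\rho(\infty)=1$.

This covers the bisquare and Rocke functions, and the $S_q$ functions of [1] with $q<1$, a smooth generator, and a positive inlier rejection point. For any weight function, let $T$ be the essential supremum of $\{t:w(t)>0\}$.

Define the residual
$$r_Q=\big\|Q[w(d)u]\big\|+\big\|Q[w(d)(uu^{\mathsf H}-\tfrac dpI)]\big\|. \tag{3}$$
The condition $r_Q=0$ says that the gradient of $Q[\rho(d)]$ is a multiple of that of $\log|\Sigma|$. It therefore holds at every local minimum of (2). It also holds at every fixed point of the reweighting iteration [1, eqs. (3)–(4)].

*Definition 1:* A *solution* for a Borel weight $w\ge0$ is a pair $(\mu,\Sigma)$ such that $\mathrm E[w(d)(1+d)]<\infty$ and, for some $c>0$,
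$$\mathrm E[w(d)u]=0,\qquad \mathrm E[w(d)uu^{\mathsf H}]=cI. \tag{4}$$
Under (A3), a pair is *$\delta$-stationary* for $Q$ if it is feasible and $r_Q\le\delta$.

Equations (4) also describe $MM$-estimators, $M$-estimators with a common weight for location and scatter, and, with an indicator weight, the minimum covariance determinant [9], [16].

### C. CANONICAL COORDINATES

Choose an orthonormal basis whose first $K$ vectors span $\operatorname{range}(A)$, and let $\Gamma$ be the upper block of $A$. By affine equivariance, $x$ may be replaced with $x'=(AA^{\mathsf H}+I)^{-1/2}x=(y,z)$, where
$$y=Fs+W\nu_y,\qquad z=\nu_z,\qquad W=(\Gamma\Gamma^{\mathsf H}+I)^{-1/2},\qquad F=W\Gamma .$$
The joint law of $(\xi,\nu_y,\nu_z)$ does not depend on the basis. For every $A$, the pair $(F,W)$ lies in the compact set
$$\mathcal F=\{(F,W):FF^{\mathsf H}+WW^{\mathsf H}=I\}.$$
If $m$ is the smallest singular value of $F$, then
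$$m^2=\frac{\alpha^2}{1+\alpha^2},\qquad \|W\|^2=\frac1{1+\alpha^2}. \tag{5}$$

The location and scatter $(\mu',\Sigma')$ of $x'$ can be written in regression form $\theta=(\mu_y,V,\Lambda,H)$. Here $V\succ0$ is the upper block of $\Sigma'$, $\Lambda\succ0$ is its Schur complement, and
$$u_y=V^{-1/2}(y-\mu_y),\qquad \tilde u=\binom1{u_y},\qquad h=H\tilde u,\qquad e=z-h,\qquad u_z=\Lambda^{-1/2}e .$$
The vector $(u_y,u_z)$ differs from $u$ by a fixed unitary matrix. This affects neither (3) nor (4), so it is also denoted by $u$. Note that $H=0$ exactly when $\mu\in\operatorname{range}(A)$ and $\Sigma$ is block diagonal.

Put $M=V^{-1/2}W$, and let $H_1$ be $H$ without its first column. In the original orthonormal coordinates,
$$\Sigma^{-1}=\begin{pmatrix}M^{\mathsf H}M&0\\0&\Lambda^{-1}\end{pmatrix}+\begin{pmatrix}M^{\mathsf H}H_1^{\mathsf H}\Lambda^{-1}H_1M&-M^{\mathsf H}H_1^{\mathsf H}\Lambda^{-1}\\-\Lambda^{-1}H_1M&0\end{pmatrix}. \tag{6}$$

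When $H=0$, unitary changes of basis within the blocks of $u$ and $\nu$ give
$$u_j=\varsigma_j+f_j\nu_j,\qquad j=1,\dots,p. \tag{7}$$
For the *noise coordinates*, the $f_j$ are the eigenvalues of $\Lambda^{-1/2}$, and $\varsigma_j=0$. For the *signal coordinates*, the $f_j$ are the singular values of $M$, and
$$\varsigma_j=a_j^{\mathsf H}s+a_{j0},\qquad \|a_j\|\ge m\|V\|^{-1/2}. \tag{8}$$
The coordinates in (7) will be renumbered as convenient.

## III. STRUCTURE OF THE SOLUTIONS

### A. MAIN PROPERTY

*Theorem 1 (Structure of every solution):* Let $0\le K<p$, and let $(\mu,\Sigma)$ be any solution of (4), for any Borel weight $w\ge0$.

(a) Under (A0), $\mu\in\operatorname{range}(A)$ and
$$\Sigma=\lambda I+ABA^{\mathsf H}$$
for some $\lambda>0$ and some Hermitian $B$.

(b) If $K\geq1$, (A1) holds, and $\tau<1$, then $B\succ0$.

In case (b), the eigenspace of the smallest eigenvalue is exactly the noise subspace. Hence every solution gives the same MUSIC pseudospectrum, which is the ideal one, and the correct number of sources.

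*Corollary 1 (Beamforming):* Let $x=as+\Sigma_0^{1/2}\nu$, where $\Sigma_0\succ0$ and (A0) holds. At every solution, $\Sigma^{-1}a$ is proportional to $\Sigma_0^{-1}a$. Thus the minimum variance distortionless response weights are exact, whatever the law of the desired signal in the training data.

*Proof:* By equivariance and Theorem 1(a), $\Sigma=\lambda\Sigma_0+Baa^{\mathsf H}$. So $\Sigma\Sigma_0^{-1}a$ is a nonzero multiple of $a$. ■

*Remark 1:* Theorem 1 cannot be reduced to uniqueness and invariance. Take $s=\pm1$ with equal probabilities, independent noise, (A3), and $b>1/2$. A fixed large ball centered on one symbol is feasible for all $\alpha$. Feasible ellipsoids have widths bounded below, because $\nu$ has a density, so those of bounded volume centered at zero become infeasible as $\alpha\to\infty$. For large $\alpha$, the global optima therefore come in distinct pairs $(\pm\mu,\Sigma)$.

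### B. TWO REFLECTION INEQUALITIES

Conditionally on $\xi$ and on some of the noise coordinates, the remaining ones have a density $\tilde g(\|\cdot\|^2)$. The function $\tilde g$ is a positive multiple of a translate of $g_\xi$, so it inherits (A0), (A1), or (A2). Both lemmas below hold for every $(F,W)\in\mathcal F$, provided that $\mathrm E[w(d)(1+d)]<\infty$.

*Lemma 1 (Sign change):* Let $I_1=-\mathrm E[w(d)\operatorname{Re}(h^{\mathsf H}e)]$. Under (A0), $I_1\ge0$, with equality only if $w(d)h=0$ almost surely. Under (A2),
$$I_1\ge2\,\mathrm E\!\int w\big(\|u_y\|^2+e^{\mathsf H}\Lambda^{-1}e\big)\,(\operatorname{Re}h^{\mathsf H}e)^2\,\big|\tilde g'\big((\|e\|+\|h\|)^2\big)\big|\,de. \tag{9}$$

*Proof:* Given $(\xi,\nu_y)$, the vectors $u_y$ and $h$ are fixed, and $e$ has density $\tilde g(\|e+h\|^2)$. Put $t=\|e\|^2+\|h\|^2$ and $k=|\operatorname{Re}h^{\mathsf H}e|$. Since $d$ is even in $e$, averaging over $e\mapsto-e$ gives
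$$I_1=\tfrac12\,\mathrm E\!\int w(d)\,k\,\{\tilde g(t-2k)-\tilde g(t+2k)\}\,de .$$
If $h\ne0$, the factor multiplying $w(d)$ is positive for almost every $e$. This proves the first claim. Under (A2), the term in braces is at least $4k|\tilde g'(t+2k)|$. Since $|\tilde g'|$ decreases and $t+2k\le(\|e\|+\|h\|)^2$, (9) follows. ■

*Lemma 2 (Exchange):* Let $u$ have the form (7), with each $\varsigma_j$ a function of $\xi$, with $\varsigma_2=0$, and with $f_1\ge f_2>0$. Put
$$d_0=d-|u_1|^2-|u_2|^2,\qquad I_2=\mathrm E[w(d)(|u_1|^2-|u_2|^2)].$$

(a) Under (A0), $I_2>0$ if $\varsigma_1=0$, $f_1>f_2$, and $\Pr(d_0<T)>0$.

(b) Under (A1), $I_2>0$ if $\Pr(\varsigma_1\ne0,\ d_0<T)>0$.

(c) Under (A2) and (A3), $I_2\ge\mathrm E[\Psi|\varsigma_1|^2]$. Here $\Psi\ge0$ is positive on $\{d_0<T\}$ and, for almost every outcome, is a lower semicontinuous function of $(f_1,f_2,\varsigma_1,d_0)$.

*Proof:* Condition on $\xi$ and on $\nu_3,\dots,\nu_p$, which fixes $\varsigma_1$ and $d_0$. With $\kappa_j=f_j^{-2}$, the pair $(u_1,u_2)$ has density
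$$\kappa_1\kappa_2\,\tilde g\big(\kappa_1|u_1-\varsigma_1|^2+\kappa_2|u_2|^2\big).$$
Let $X=|u_1|^2$ and $Y=|u_2|^2$, and define
$$\bar g(t,\omega)=\frac1{2\pi}\int_0^{2\pi}\tilde g(t-\omega\cos\phi)\,d\phi .$$
Integrate out the phases and pair $(X,Y)$ with $(Y,X)$. The result is
$$I_2=\pi^2\kappa_1\kappa_2\,\mathrm E\!\iint_{X>Y>0}\! w(d_0+X+Y)(X-Y)\{\bar g(t_1,\omega_X)-\bar g(t_2,\omega_Y)\}\,dX\,dY,$$
where
$$t_1=\kappa_1X+\kappa_2Y+\kappa_1|\varsigma_1|^2,\qquad t_2=t_1+(\kappa_2-\kappa_1)(X-Y)\ge t_1,$$
$$\omega_X=2\kappa_1|\varsigma_1|\sqrt X\ \ge\ \omega_Y=2\kappa_1|\varsigma_1|\sqrt Y .$$
All arguments of $\tilde g$ are positive, since $t_1-\omega_X\ge\kappa_2Y$. Split the term in braces as
$$[\bar g(t_1,\omega_X)-\bar g(t_1,\omega_Y)]+[\bar g(t_1,\omega_Y)-\bar g(t_2,\omega_Y)].$$

The second bracket is nonnegative because $\tilde g$ decreases, and it is positive if $f_1>f_2$. The first bracket vanishes if $\varsigma_1=0$. Under (A1) it is positive if $\varsigma_1\ne0$, because $\tilde g(t-k)+\tilde g(t+k)$ is strictly increasing in $k\ge0$. The weight $w(d_0+X+Y)$ is positive on a set of positive measure exactly when $d_0<T$. This proves (a) and (b).

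For (c), let $\gamma_*$ be the minimum of $\tilde g''$ on $[\kappa_2Y,\,t_1+\omega_X]$. The function $\tilde g(t)-\gamma_*t^2/2$ is convex on that interval. Hence the first bracket is at least
$$\gamma_*(\omega_X^2-\omega_Y^2)/4=\gamma_*\kappa_1^2|\varsigma_1|^2(X-Y).$$
Take
$$\Psi=\pi^2\kappa_1^3\kappa_2\iint_{X>Y>0}w(d_0+X+Y)(X-Y)^2\gamma_*\,dX\,dY .$$
The integrand is continuous in the parameters, so Fatou's lemma gives lower semicontinuity. ■

### C. PROOF OF THEOREM 1

#### 1) BLOCK STRUCTURE

Equations (4) give $\mathrm E[w(d)e\tilde u^{\mathsf H}]=0$, so $I_1=0$. By Lemma 1, $w(d)H\tilde u=0$ almost surely. Equations (4) also give
$$\mathrm E[w(d)\tilde u\tilde u^{\mathsf H}]=\operatorname{diag}(\mathrm E[w(d)],\,cI)\succ0 .$$
Therefore $H=0$, and (7) applies.

#### 2) EQUALITY OF THE NOISE EIGENVALUES

By (4), $I_2=0$ for every pair of coordinates. Also $\Pr(d_0<T)\ge\Pr(d<T)>0$, because $c>0$ and $d$ has a density. If two noise coordinates had $f_1>f_2$, Lemma 2(a) would give $I_2>0$. Hence $\Lambda=\lambda I$, which proves (a).

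#### 3) THE EIGENVALUE GAP

If $B$ is not positive definite, then by (6) some signal coordinate has $f_1\ge\lambda^{-1/2}$. Take coordinate 2 to be a noise coordinate, so that $f_1\ge f_2$. By (8) and $\tau<1$, we have $\Pr(\varsigma_1\ne0)>0$.

Given $\xi$, the noise has a positive density, and all $f_j$ are positive because $W$ is invertible. So $d_0<T$ has positive conditional probability. Lemma 2(b) gives $I_2>0$, a contradiction. ■

## IV. FINITE-SAMPLE PERFORMANCE

### A. A UNIFORM ERROR BOUND

Consider $n$ observations. A fixed number of them, at least $(1-\epsilon)n$, are independent snapshots from (1). The others are arbitrary outliers, which may depend on the clean snapshots. Let $Q$ be the empirical law of all $n$ observations. Let $\widehat\Pi$ project onto eigenvectors of $\Sigma$ belonging to its $p-K$ smallest eigenvalues, with ties broken arbitrarily.

*Theorem 2 (Accuracy of every local solution):* Assume (A2), (A3), and $1\le K<p$. Fix $D>0$ and $\epsilon\ge0$ such that
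$$\epsilon+(1-\epsilon)\tau<1-b. \tag{10}$$
There are constants $C$ and $R$, depending only on $p,K,\rho,b,\epsilon,D$ and the signal and noise laws, with the following property.

For every $A$ of full column rank, every $\beta>0$, and every $n\ge C(1+\beta)$, with probability at least $1-e^{-\beta}$,
$$\|\widehat\Pi-\Pi\|\le C\,\frac{\sqrt{1+\alpha^2}}{\alpha^2}\left(\sqrt{\frac{1+\beta}{n}}+\eta+\delta\right). \tag{11}$$
This holds simultaneously for all placements of the outliers, all $\delta\ge0$, and all $\delta$-stationary pairs with
$$|\Sigma|\le D\,|AA^{\mathsf H}+I|. \tag{12}$$
Here $\eta n$ is the number of outliers with $x^{\mathsf H}(AA^{\mathsf H}+I)^{-1}x\le R^2$.

*Remark 2:* Remote outliers do not enter (11), so they cause no asymptotic bias. For arbitrary outliers, exact local solutions still have error $O(1/\alpha)$ as $\alpha\to\infty$. The constants do not depend on source powers or separations, however ill-conditioned $A$ is. With $b=1/2$, condition (10) reads $\epsilon<1/2$ for continuous sources and $\epsilon<1/3$ for independent QPSK sources.

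*Remark 3:* The dependence on $\alpha$, $n$, and $\eta$ matches the known Gaussian lower bounds, which are truncated at a constant. Take standard Gaussian $s$ and $\nu$, and let $A^{\mathsf H}A=\alpha^2I$. Rotating one column of $A$ into the noise subspace by an angle $\phi$ changes $\Pi$ by $\sin\phi$, at a Kullback–Leibler divergence of $\alpha^4\sin^2\phi/(1+\alpha^2)$. The usual two-point arguments then give the sampling term [19] and, under Huber contamination of size $\eta$, the contamination term [20].

*Remark 4:* Suppose that a steering vector $a(\vartheta)$ of constant norm satisfies $\|\Pi a(\vartheta)\|\ge c|\vartheta-\vartheta_k|$ on an interval around a true direction $\vartheta_k$. Any minimizer $\hat\vartheta$ of $\|\widehat\Pi a(\vartheta)\|$ on that interval satisfies
$$c|\hat\vartheta-\vartheta_k|\le\|\Pi a(\hat\vartheta)\|\le2\|a\|\,\|\widehat\Pi-\Pi\|.$$
So (11) carries over to the MUSIC direction estimates.

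### B. PROOF OF THEOREM 2

By (10), we may fix $\tau_1$ with
$$\tau<\tau_1<\frac{1-b-\epsilon}{1-\epsilon}.$$
Let $\mathcal K$ be the set of triples $(\theta,F,W)$ with $(F,W)\in\mathcal F$, $|\Sigma'|\le D$, and $\mathrm E[1-\rho(d)]\ge\tau_1$.

*Lemma 3 (Localization):* Assume (A0), (A3), and $\tau<\tau_1<1$. There is $c_1>0$ such that every slab $\{|\varphi^{\mathsf H}x'-\zeta|\le c_1\}$, with $\|\varphi\|=1$ and $\zeta\in\mathbb C$, has probability less than $\tau_1$, uniformly over $\mathcal F$. The set $\mathcal K$ is compact.

*Proof:* See Appendix A. ■

*Lemma 4 (The residual controls the error):* Assume also (A2). There is $C$ such that, at every point of $\mathcal K$ arising from a full-rank $A$,
$$\|\widehat\Pi-\Pi\|\le C\,r_P\,\|W\|/m^2 .$$

*Proof:* See Appendix B. ■

#### 1) SAMPLING ERROR

Let $P_0$ be the empirical law of the clean snapshots. Let $\Delta$ be the supremum of $|P_0(S)-P(S)|$ over all sets $S=\{q_1>0,\ q_2>0\}$, where $q_1,q_2$ are real polynomials of degree at most two in $(\operatorname{Re}x,\operatorname{Im}x)$. This class has finite Vapnik–Chervonenkis dimension. The standard expectation bound for such classes [17] and the bounded differences inequality give
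$$\Delta\le C\sqrt{(1+\beta)/n}$$
with probability at least $1-e^{-\beta}$. We work on this event. For $n\ge C(1+\beta)$ with $C$ large, $\Delta$ is as small as required below.

Observe that
$$1-\rho(d)=\int_0^Tw(t)1\{d<t\}\,dt,\qquad w(d)=-\int_0^Tw'(t)1\{d<t\}\,dt .$$
The real and imaginary parts of the entries of $u$ and $uu^{\mathsf H}$ are polynomials of degree at most two, bounded on $\{d<T\}$. Write each as an integral of indicators of its level sets. Then, uniformly in $(\mu,\Sigma)$,
$$|P_0[\rho(d)]-P[\rho(d)]|\le\Delta,\qquad |r_{P_0}-r_P|\le C\Delta. \tag{13}$$

#### 2) OUTLIERS

Feasibility for $Q$ implies
$$P_0[1-\rho(d)]\ge\frac{1-b-\epsilon}{1-\epsilon}.$$
By (13), $P[1-\rho(d)]\ge\tau_1$. Condition (12) says that $|\Sigma'|\le D$. Hence every feasible pair satisfying (12) belongs to $\mathcal K$.

By compactness, all the corresponding ellipsoids $\{d<T\}$ lie in one ball $\{\|x'\|\le R\}$. Outliers outside this ball have zero weight. Each remaining outlier contributes at most $C/n$ to (3). Therefore
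$$r_P\le\frac{\delta+C\eta}{1-\epsilon}+C\Delta .$$
Lemma 4 and (5) now give (11). ■

### C. COMPUTATION

Theorem 2 removes the need to solve (2) globally. The following result shows that the customary strategy of subsampling followed by descent [16] suffices. Put
$$\psi=Q[w(d)u],\qquad \Xi=Q[w(d)(uu^{\mathsf H}-\tfrac dpI)],$$
and consider the step
$$\mu\leftarrow\mu+\gamma\Sigma^{1/2}\psi,\qquad \Sigma\leftarrow e^{-\gamma'r_Q^2}\,\Sigma^{1/2}e^{\gamma\Xi}\Sigma^{1/2}. \tag{14}$$
The small positive constants $\gamma,\gamma'$ depend only on $\rho$ and $p$.

*Corollary 2 (Attainability):* In the setting of Theorem 2, suppose also that $\epsilon<b$. There are constants $D$ and $c_0>0$, independent of $A$ and $n$, such that the following hold on the event of that theorem.

(a) Global minimizers of (2) exist, are $0$-stationary, and satisfy (12).

(b) Draw $p+1$ observations uniformly with replacement. With probability at least $c_0$, their mean and the smallest feasible multiple of their covariance satisfy (12).

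(c) From any feasible pair satisfying (12), iteration (14) reaches a $\delta$-stationary pair satisfying (12) within $C\delta^{-2}$ steps.

*Proof:* For canonical parameters in a fixed compact set, $d\le C(1+\|s\|^2+\|\nu\|^2)$ on clean data. Multiplying $\Sigma'$ by a large constant therefore makes $P[\rho(d)]\le(b-\epsilon)/2$. By (13), the resulting pair is feasible for $Q$. Apply this to $(0,I)$. Together with the compactness of $\mathcal K$, it proves (a).

By Lemma 3, there is a fixed ball whose part outside any slab of radius $c_1$ has probability at least $(1-\tau_1)/2$. For small $\Delta$, that part contains a fraction at least $(1-\epsilon)(1-\tau_1)/4$ of the sample. So, with probability at least some $c_0>0$, all $p+1$ draws lie in the ball, and each is farther than $c_1$ from the affine hull of its predecessors. Their mean and covariance then lie in a fixed compact set, and the first paragraph proves (b).

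For (c), the function $u\mapsto\rho(\|u\|^2)$ has a Lipschitz gradient with bounded support. Without its scalar factor, step (14) preserves $|\Sigma|$, since $\Xi$ is traceless. It changes $Q[\rho(d)]$ by
$$-\gamma(2\|\psi\|^2+\operatorname{tr}\Xi^2)+O(\gamma^2r_Q^2)\le-\gamma r_Q^2/4$$
for small $\gamma$. The scalar factor raises $Q[\rho(d)]$ by at most $\gamma'r_Q^2\sup_ttw(t)$. For small $\gamma'$, feasibility is thus preserved, and $\log|\Sigma|$ falls by $p\gamma'r_Q^2$. The iterates remain in $\mathcal K$, where $\log|\Sigma'|$ is bounded. Hence at most $C\delta^{-2}$ steps can have $r_Q>\delta$. ■

Taking the draw of smallest determinant among several, and stopping at $\delta=n^{-1/2}$, attains (11) at the full statistical rate in $O(n)$ steps.

## V. NECESSITY OF CONVEXITY

For elliptical data, a decreasing generator is enough for consistency [3], [1]. For the additive model it is not. In this section the noise is independent of the signal, $p\ge2$, and
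$$x=\alpha se_1+\nu,$$
where $e_1$ is the first unit vector and $s$ is uniform on $\{\pm1,\pm j\}$.

*Theorem 3 (Converse):* Let $g$ be strictly decreasing.

(a) If $g$ is not strictly convex, there are a smooth, compactly supported weight and an $\alpha>0$ for which $(0,I)$ is a solution of (4). The source is invisible at this solution.

(b) If $g$ is bounded and not convex, there is a smooth $\rho$ satisfying (A3) with the following property. For $b=1/2$ and all sufficiently small $\alpha>0$, every global minimizer of (2) at $P$ has $e_1$ as the eigenvector of its strictly smallest eigenvalue.

In case (b), an $S$-functional with maximal breakdown point assigns the steering vector to the noise subspace. The generalized Gaussian generators $g(t)\propto\exp(-t^k)$ with $k>1$ are examples.

*Proof:* Let $w\ge0$ be smooth and nonzero, with compact support in $(0,\infty)$. Define
$$\Phi(\lambda_1,\lambda,\varsigma)=\mathrm E[w(\|u\|^2)(|u_1|^2-|u_2|^2)],$$
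where $u_1=(\nu_1+\varsigma)/\sqrt{\lambda_1}$ and $u_i=\nu_i/\sqrt\lambda$ for $i\ge2$. This function is smooth, depends on $\varsigma$ only through $|\varsigma|$, and vanishes at $(\lambda,\lambda,0)$. Near $(1,1,0)$, it follows that
$$\Phi=-(k_1+o(1))(\lambda_1-\lambda)+(k_2+o(1))|\varsigma|^2. \tag{15}$$

Given $\|\nu\|^2=t$, the variables $|\nu_1|^2$, $|\nu_1|^4$, and $|\nu_1|^2|\nu_2|^2$ have means $t/p$, $2t^2/(p^2+p)$, and $t^2/(p^2+p)$. Differentiating under the expectation gives
$$k_1=\mathrm E\Big[\frac{tw}p+\frac{t^2w'}{p^2+p}\Big],\qquad k_2=\mathrm E\Big[w+\frac{2tw'}p+\frac{t^2w''}{p^2+p}\Big].$$
The density of $t$ is proportional to $t^{p-1}g(t)$. So, up to a common positive factor,
$$k_1=\int(t^{p+1}w)'g\,dt,\qquad k_2=\int(t^{p+1}w)''g\,dt. \tag{16}$$
Since $g$ is strictly decreasing, $k_1>0$. Some weight $w_+$ has $k_2>0$, because a positive, strictly decreasing function on $(0,\infty)$ cannot be concave. If $g$ is not convex, its distributional second derivative is not nonnegative, so some weight $w_-$ has $k_2<0$.

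(a) By symmetry, $(0,I)$ solves (4) exactly when $\Phi(1,1,\alpha)=0$. If $g$ is not convex, then for small $\alpha$ this quantity has opposite signs for $w_+$ and $w_-$. A convex combination of the two weights makes it zero.

Otherwise $g$ is affine on an interval. Choose $w$ supported in its interior. For small $\alpha$, the density of $x$ equals $g(\|x\|^2+\alpha^2)$ wherever $w(\|x\|^2)>0$. This is radial, so again $\Phi(1,1,\alpha)=0$.

(b) Normalize $w_-$ to have unit integral. Take a smooth probability density $w_1$ supported in $[1,2]$, and put $w_a(t)=w_1(t/a)/a$. By (16),
$$|k_2(w_a)|\le Ca^{p-2}\int_a^{2a}g .$$
This tends to zero as $a\to0$, since $g$ is bounded, and as $a\to\infty$, since $t^{p-1}g$ is integrable. Consider
$$w=\tfrac14w_-+\chi w_a+(\tfrac34-\chi)w_{1/a},\qquad 0\le\chi\le\tfrac34 .$$
For small $a$, we have $k_2(w)<0$ for every such $\chi$. As $\chi$ runs through its range, $\mathrm E[\rho(\|\nu\|^2)]$ moves continuously from at most $1/4+o(1)$ to at least $3/4-o(1)$. Choose $\chi$ to make it $1/2$.

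For small $\alpha$, a fixed large multiple of $I$ is feasible. Lemma 3, with $\tau=1/4$ and $\tau_1=1/2$, shows that global minimizers exist and stay in a compact set. They satisfy (4) and $P[\rho(d)]=1/2$.

Any limit point as $\alpha\to0$ satisfies the same equations for pure noise. By Theorem 1(a) with $K=0$, it has the form $(0,\lambda I)$. Since $\mathrm E[\rho(\|\nu\|^2/\lambda)]$ is strictly decreasing in $\lambda$, we get $\lambda=1$.

For $\alpha>0$, Theorem 1(a) gives $\mu=\mu_1e_1$ and $\Sigma=\operatorname{diag}(\lambda_1,\lambda I)$. Equations (4) require $\mathrm E[\Phi(\lambda_1,\lambda,\alpha s-\mu_1)]=0$. By (15),
$$\lambda_1-\lambda=\Big(\frac{k_2}{k_1}+o(1)\Big)(\alpha^2+|\mu_1|^2)<0 .\qquad■$$

## VI. CONCLUSION

In spherical noise with a strictly convex generator, the non-convexity of $S$-estimation and the non-ellipticity of the signals affect only the signal block of the location and scatter, and the level of the noise eigenvalue. They do not affect the noise subspace or its position in the spectrum. Among strictly decreasing generators, no larger class has this property for all weights and signals.

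Under the smoothness and hyperplane conditions of Theorem 2, subsampling followed by local descent attains the Gaussian minimax subspace rate uniformly over steering matrices, with no bias from remote outliers. This supplies a theoretical basis for the use of $S$-estimators with modulated signals reported in [1]. The constants were obtained by compactness and depend on the number of sensors. Determining that dependence remains open.

## APPENDIX

### A. PROOF OF LEMMA 3

For every $(F,W)\in\mathcal F$, each hyperplane $\{\varphi^{\mathsf H}x'=\zeta\}$ has probability at most $\tau$. Indeed, if $\varphi^{\mathsf H}x'$ involves the noise, the probability is zero. Otherwise $\varphi_z=0$ and $\varphi_y^{\mathsf H}W=0$. Then $\varphi_y^{\mathsf H}F\ne0$, and the event confines $s$ to a hyperplane.

Suppose that a sequence of slabs with radii tending to zero has probabilities at least $\tau_1$. Their centers are bounded, because $\|x'\|\le\|s\|+\|\nu\|$. Pass to a subsequence along which $(\varphi,\zeta,F,W)$ converges. An outcome that belongs to infinitely many of the slabs belongs to the limiting hyperplane. That hyperplane therefore has probability at least $\tau_1>\tau$, a contradiction. This proves the slab bound.

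On $\mathcal K$, the ellipsoid $\{d<T\}$ has probability at least $\tau_1$. It lies in a slab of radius $(T\lambda_{\min}(\Sigma'))^{1/2}$, so $\lambda_{\min}(\Sigma')\ge c_1^2/T$. The determinant bound then bounds $\lambda_{\max}(\Sigma')$. The ellipsoid must meet a fixed ball, so $\mu'$ is bounded as well. Finally, $\mathcal K$ is closed by bounded convergence. ■

### B. PROOF OF LEMMA 4

Write $r=r_P$. All constants are uniform over $\mathcal K$.

#### 1) THE OFF-DIAGONAL BLOCK

We claim that
$$\|H\|\le Cr. \tag{17}$$
By (3), $\|\mathrm E[w(d)e\tilde u^{\mathsf H}]\|\le Cr$, so $I_1\le C\|H\|r$.

For $\|H_*\|=1$, let $L(\theta,F,W,H_*)$ be the right side of (9) with $\operatorname{Re}h^{\mathsf H}e$ replaced by $\operatorname{Re}(H_*\tilde u)^{\mathsf H}e$. For $H\ne0$, (9) reads
$$I_1\ge\|H\|^2L(\theta,F,W,H/\|H\|).$$
By Fatou's lemma, $L$ is lower semicontinuous.

The inner integral in $L$ is positive on the event $\{\|u_y\|^2<T,\ H_*\tilde u\ne0\}$. The first condition has probability at least $\tau_1$. The second fails with probability at most $\tau$, by the hyperplane bound of Appendix A. So $L>0$, and compactness gives $L\ge c$. This proves (17).

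#### 2) THE GAP

Put $f_1=\|M\|$, $f_2=\lambda_{\max}(\Lambda)^{-1/2}$, and $G=\max(f_2^2-f_1^2,0)$. We claim that
$$G+r\ge cm^2. \tag{18}$$
Otherwise there is a sequence in $\mathcal K$ along which $m>0$ and $G+r=o(m^2)$. In particular, $G$ and $r$ tend to zero.

Choose the bases of (7) so that $f_1$ and $f_2$ correspond to coordinates 1 and 2. By (3), $|\mathrm E[w(d)(|u_1|^2-|u_2|^2)]|\le2r$. Now modify $u$ in two steps. First set $H=0$. Then, if $f_1<f_2$, multiply $u_1$ by $f_2/f_1$.

By (17), and because $f_2$ is bounded below, this applies to $u$ an affine map within $O(G+r)$ of the identity. The functions $w(\|u\|^2)(|u_1|^2-|u_2|^2)$ and $1-\rho(\|u\|^2)$ are Lipschitz with bounded support. The modified vector therefore satisfies
$$I_2=o(m^2),\qquad \mathrm E[1-\rho(d)]\ge\tau_1-o(1).$$
It has the form (7), with bounded coefficients and $f_1\ge f_2\ge c$.

By (8), $\varsigma_1=a^{\mathsf H}s+a_0$ with $\|a\|\ge cm$. Pass to a subsequence along which all coefficients in (7) and (8) converge, and along which
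$$\ell(s)=\lim\frac{\varsigma_1}{(\|a\|^2+|a_0|^2)^{1/2}}$$
exists. The limit $\ell$ is a nonzero affine function. Lemma 2(c) and Fatou's lemma give $\mathrm E[\Psi|\ell(s)|^2]=0$ at the limiting parameters. Since $\Psi>0$ on $\{d_0<T\}$,
$$\tau_1\le\Pr(d<T)\le\Pr(d_0<T)\le\Pr(\ell(s)=0)\le\tau .$$
This contradiction proves (18).

#### 3) THE SUBSPACE ERROR

The projector $\widehat\Pi$ belongs to the $p-K$ largest eigenvalues of $\Sigma^{-1}$. If $G>0$, the corresponding projector of the first matrix in (6) is $\Pi$, and the associated eigenvalue gap is $G$. By (17) and $\|M\|\le C\|W\|$, the second matrix in (6) has norm at most $Cr\|W\|$.

The Davis–Kahan theorem [18], combined with Weyl's inequality, bounds the change in such a projector by twice the norm of the perturbation divided by the gap. Hence
$$\|\widehat\Pi-\Pi\|\le Cr\|W\|/G. \tag{19}$$

Let $c$ be the constant in (18). If $r\le cm^2/2$, then $G\ge cm^2/2$, and (19) proves the lemma. If $\|W\|$ is below a small constant $c_2$, then $f_1\le f_2/2$. In that case $G\ge3f_2^2/4$ is bounded below, and (19) again proves the lemma, since $m\le1$. In the remaining case, $r\|W\|/m^2\ge cc_2/2$, and the trivial bound $\|\widehat\Pi-\Pi\|\le1$ suffices. ■
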